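# Optimal convergence rates of Rademacher Averages beyond Self-Bounding functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately does a sample of size $m$ determine the Rademacher Complexity of a class of functions? The available bounds rest on the self-bounding property and give an error of order $\sqrt{\mathsf R/m}$, where $\mathsf R$ is the complexity. We prove that the Empirical Rademacher Average has error $O(\rho_m/\sqrt m)$, where $\rho_m$ is its largest value on $m$ points. For each class satisfying a mild non-degeneracy condition, no estimator does better in the worst case. For VC dimension $d$, the rate is thus $\sqrt d/m$ instead of $d^{1/4}m^{-3/4}$. We also give a data-dependent bound and find the exact order of the error of Monte Carlo Rademacher Averages. We then extend the phenomenon to supremum deviations, proving two-sided inequalities in which a *squared* complexity replaces the expected supremum in Bousquet's variance factor. In particular, the norm of a sum of bounded independent vectors of a Hilbert space obeys a Bernstein inequality with the weak variance and no expected-norm term.

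## 1 Introduction

Rademacher Averages turn uniform convergence into a statement that can be checked on the data (Bartlett and Mendelson, 2002). The expected Supremum Deviation (SD) of a class is at most twice its Rademacher Complexity (RC). The RC is estimated by the Empirical Rademacher Average (ERA), which is in turn estimated by an average of $n$ Monte Carlo trials, the $n$-MCERA.

Pellegrina (2020) studied these steps through self-bounding functions. His benchmark for the Monte Carlo step is the rate at which the ERA approaches the RC $\mathsf R$. That rate, $\sqrt{\mathsf R/m}$, comes from the self-bounding property of the ERA (Boucheron et al., 2003; Oneto et al., 2013). The Monte Carlo step was later sharpened by Pellegrina and Vandin (2021), but the benchmark has not moved. It is the rate used in their work, and also the rate obtained for exchangeable bootstrap averages by Maillard and Saumard (2026). A term of the same kind occurs in the bounds to the SDs of Bousquet (2002), Klein and Rio (2005) and Pellegrina (2020).

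We are not aware of any work that asks whether this benchmark is right. Given a class of functions, what is the true rate of convergence of the ERA to the RC, and can another estimator beat it?

**Our contributions.** Section 5 answers both questions. We introduce a quantity $\hat\kappa(\mathcal S)$ that controls the fluctuations of the ERA, much as the empirical wimpy variance controls those of the $n$-MCERA. Its square is self-bounding, which leads to a fully empirical bound. It is also at most $\sqrt{8m}\,\rho_m$, so that with probability at least $1-\delta$
$$|\text{ERA}-\text{RC}|\le 4\rho_m\sqrt{\ln(2/\delta)/m}.$$
We prove a matching lower bound for all estimators, *separately for each non-degenerate class* and with the same dependence on $\delta$. This also determines the worst-case error of the $n$-MCERA for every $n$.

Section 6 treats the SDs, which need a different argument. Let $\tau$ be the largest variance in the class. We prove a two-sided Bennett inequality with variance factor $(\sqrt\tau+9\bar\rho_m)^2$, where $\bar\rho_m$ is the quadratic mean of $\rho_1,\dots,\rho_m$. We also prove a Bernstein inequality, for independent samples with arbitrary laws, in which the sequential Rademacher complexity replaces $\bar\rho_m$. Both keep the optimal coefficient of $\tau$. They yield direct bounds from the $n$-MCERA to the RC for all $n$, and new bounds for sums of random vectors and matrices.

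Section 7 compares the rates. Longer proofs are in the Appendix.

## 2 Preliminaries

Let $\mathcal F$ be a countable class of measurable functions from $\mathcal X$ to $[a,b]$. Put $c=b-a>0$ and $z=\sup_{f,x}|f(x)|$. Unless stated otherwise, $\mathcal S=(s_1,\dots,s_m)$ is i.i.d. with law $\mu$. The symbols $\sigma_i$ and $\sigma_{j,i}$ denote independent fair signs, and $C$ denotes absolute constants. The $n$-MCERA, the ERA and the RC are
$$\hat{\mathsf R}^n_m=\frac1n\sum_{j=1}^n\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_{j,i}f(s_i),\qquad \hat{\mathsf R}(\mathcal S)=\mathbb E_\sigma\hat{\mathsf R}^n_m,\qquad \mathsf R(\mu)=\mathbb E_{\mathcal S}\hat{\mathsf R}(\mathcal S).$$
The SDs are
$$\mathsf D^\pm=\sup_{f\in\mathcal F}\ \pm\frac1m\sum_{i=1}^m\big(f(s_i)-\mathbb Ef(s_i)\big),$$
and $\mathsf D$ stands for either of them. We write $\tau=\sup_f\operatorname{Var}(f)$, and $\sigma_{\mathcal F}^2=\sup_f\mathbb E[f^2]$ for the wimpy variance. Its empirical version is $\hat\sigma^2_{\mathcal F}(\mathcal S)$.

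The *worst-case Rademacher Averages* and their quadratic mean are
$$\rho_k=\sup_{x_1,\dots,x_k\in\mathcal X}\mathbb E_\sigma\sup_{f\in\mathcal F}\frac1k\sum_{i=1}^k\sigma_if(x_i),\qquad \bar\rho_m^{\,2}=\frac1m\sum_{k=1}^m\rho_k^2 .$$
If each $x_i$ may depend on $\sigma_1,\dots,\sigma_{i-1}$, the first formula defines the *sequential* complexity $\rho_k^{\rm seq}$ of Rakhlin et al. (2015). Let $\omega(x)=\frac12(\sup_ff(x)-\inf_ff(x))$, so that $\rho_1=\sup_x\omega(x)\le c/2$.

We use symmetrization, the lemmas of Massart and Sauer, and the bound $\rho_k\le C\sqrt{d/k}$ for $\{0,1\}$-valued classes of VC dimension $d$ (Boucheron et al., 2013). We write $U_k$ for a sum of $k$ fair signs. It satisfies $\mathbb E|U_k|\ge\sqrt{k/2}$ (Szarek, 1976).

## 3 Concentration Inequalities

In the following two results, $X=(X_1,\dots,X_m)$ has independent coordinates and $Z=g(X)$ is bounded.

**Theorem 1** (Marton, 1996; Boucheron et al., 2013, Theorem 8.6). *Suppose that measurable functions $c_i\ge0$ satisfy $g(x)-g(y)\le\sum_ic_i(x)\mathbf 1\{x_i\ne y_i\}$ for all $x,y$. Then, for $\lambda>0$,*
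$$\ln\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\frac{\lambda^2}2\,\mathbb E\sum_ic_i(X)^2,\qquad \ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\frac{\lambda^2}2\sup_x\sum_ic_i(x)^2 .$$

A function $g\ge0$ is *self-bounding* if there are functions $g_i$, not depending on the $i$-th coordinate, with $0\le g-g_i\le1$ and $\sum_i(g-g_i)\le g$.

**Theorem 2** (Boucheron et al., 2000). *If $g$ is self-bounding and $t>0$, then $\mathbb EZ\le Z+\sqrt{2t\,\mathbb EZ}$ with probability at least $1-e^{-t}$.*

## 4 Standard probabilistic bounds

Each of the next three bounds holds with probability at least $1-e^{-t}$. Pellegrina and Vandin (2021, Theorem 4.1) show that
$$\hat{\mathsf R}(\mathcal S)\le\hat{\mathsf R}^n_m+\sqrt{\frac{4\hat\sigma^2_{\mathcal F}(\mathcal S)\,t}{nm}} .\tag{1}$$
The self-bounding property of the ERA gives, in the form used by Pellegrina (2020),
$$\mathsf R(\mu)\le\hat{\mathsf R}(\mathcal S)+\frac{ct}m+\sqrt{\Big(\frac{ct}m\Big)^2+\frac{2ct\,\hat{\mathsf R}(\mathcal S)}m}.\tag{2}$$
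The inequality of Bousquet (2002) reads
$$\mathsf D\le\mathbb E\mathsf D+\sqrt{\frac{2t(\tau+2c\,\mathbb E\mathsf D)}m}+\frac{ct}{3m}.\tag{3}$$
Klein and Rio (2005) obtain the same variance factor for the left tail and for non-identical laws. For $\mathsf D^+$, Pellegrina (2020) obtains the alternative factor $c(\sup_f\mathbb Ef-a+\mathbb E\mathsf D^+)$. In (2), (3) and these variants, the complexity enters the variance factor to the first power.

## 5 New probabilistic bounds to the RC

### 5.1 The empirical type constant

For $w\in\mathbb R^m$ define
$$\|w\|_{\mathcal S}=\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^mw_i\sigma_if(s_i),\qquad \hat\kappa(\mathcal S)=\max_{\|w\|_2\le1}\|w\|_{\mathcal S}.$$
We call $\hat\kappa$ the *empirical type constant*, by analogy with the type 2 constant of a normed space.

**Theorem 3.** *For every sample of size $m$:*

1. *$\hat\kappa(\mathcal S)^2\le\frac c2\,m\hat{\mathsf R}(\mathcal S)$.*
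2. *$\hat\kappa(\mathcal S)^2\le\frac{c^2}2\ln N$, if $\mathcal F$ has $N$ distinct restrictions to $\mathcal S$.*
3. *$\hat\kappa(\mathcal S)^2\le8m\rho_m^2$. In particular, $k\rho_k^2\le8m\rho_m^2$ for $k\le m$.*

*Moreover, the function $4\hat\kappa^2/c^2$ is self-bounding.*

Part 3 replaces weights by repeated points. This device is familiar from the study of equal-norm type 2 (James, 1978; Bourgain et al., 1989).

### 5.2 Upper bounds

**Theorem 4.** *For all $\varepsilon>0$,*
$$\Pr\big(\mathsf R(\mu)\ge\hat{\mathsf R}(\mathcal S)+\varepsilon\big)\le\exp\Big(-\frac{m^2\varepsilon^2}{2\,\mathbb E\hat\kappa^2}\Big),\qquad \Pr\big(|\hat{\mathsf R}(\mathcal S)-\mathsf R(\mu)|\ge\varepsilon\big)\le2\exp\Big(-\frac{m\varepsilon^2}{16\rho_m^2}\Big).\tag{4}$$
*Also, with probability at least $1-2e^{-t}$,*
$$\mathsf R(\mu)\le\hat{\mathsf R}(\mathcal S)+\frac{\hat\kappa(\mathcal S)\sqrt{2t}+ct}m.\tag{5}$$

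By part 1 of Theorem 3, the first bound of (4) implies (2) for every class and every distribution. Any upper bound to $\hat\kappa(\mathcal S)$ may be used in (5). Combined with (1), it bounds the RC by observable quantities.

### 5.3 A matching lower bound for each class

Call $\mathcal F$ *non-degenerate* at size $m$ if $\sqrt m\,\rho_m\ge3\inf_x\omega(x)$. Some condition is needed for a lower bound, because the RC of a class of constant functions does not depend on $\mu$.

The condition holds whenever all functions agree at some point, such as the empty transaction in pattern mining or the origin for a linear class. It also holds for every binary class of VC dimension $36\le d\le m$. Indeed, repeating each point of a shattered set $\lfloor m/d\rfloor$ times gives $\sqrt m\,\rho_m\ge\sqrt d/4$.

**Theorem 5.** *Let $\mathcal F$ be non-degenerate at size $m$, and let $0<t\le m$. For every, possibly randomized, estimator $\tilde{\mathsf R}(\mathcal S)$ there is a finitely supported $\mu$ such that*
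$$\Pr\Big(|\tilde{\mathsf R}(\mathcal S)-\mathsf R(\mu)|\ge\frac{\rho_m}{24}\sqrt{\frac tm}\Big)\ge\frac{e^{-t}}4 .$$

Hence, for $e^{-m}\le\delta\le1/8$, the minimax error at confidence $1-\delta$ has order $\rho_m\sqrt{\ln(1/\delta)/m}$, and the ERA attains it. The next result includes the Monte Carlo error.

**Theorem 6.** *Let $m\ge2$, and let $\mathcal F$ be non-degenerate at size $m$ and contain the zero function. For all $n$,*
$$\max\Big\{\frac{\rho_m^2}{6400\,m},\ \frac{z^2}{28\,nm}\Big\}\le\sup_\mu\mathbb E\big(\hat{\mathsf R}^n_m-\mathsf R(\mu)\big)^2\le\frac{8\rho_m^2}m+\frac{z^2}{nm}.$$

The $n$-MCERA therefore reaches the minimax rate exactly when $n=\Omega(z^2/\rho_m^2)$. For VC classes this means $n=\Omega(m/d)$.

## 6 New probabilistic bounds to the Supremum Deviations

### 6.1 Bounds with a squared complexity

The proof of Theorem 4 uses the fact that deleting points cannot increase $m\hat{\mathsf R}$. The SDs lack this property, so we work with their martingale increments. Marchina (2019) combined such increments with exchangeability and obtained corrections linear in the expected suprema.

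Our new step is a bound in $L^2$. Each increment is a mixture of centred members of $\mathcal F$ plus a remainder, which is controlled by a function $r$. Using $r$ itself as a weight in a Rademacher sum bounds $\|r\|^2$ by a multiple of $\|r\|$.

**Theorem 7.** *Let $v=(\sqrt\tau+9\bar\rho_m)^2$ and $h(x)=(1+x)\ln(1+x)-x$. For either sign and all $\varepsilon>0$,*
$$\Pr\big(\pm(\mathsf D-\mathbb E\mathsf D)\ge\varepsilon\big)\le\exp\Big(-\frac{mv}{c^2}\,h\Big(\frac{c\varepsilon}v\Big)\Big).$$
*In particular, with probability at least $1-e^{-t}$,*
$$\pm(\mathsf D-\mathbb E\mathsf D)\le(\sqrt\tau+9\bar\rho_m)\sqrt{\frac{2t}m}+\frac{ct}{3m}.$$

If $\rho_k\asymp k^{-\alpha}$ with $\alpha<1/2$, then $\bar\rho_m\asymp\rho_m$. In general, Theorem 3 gives $\bar\rho_m^{\,2}\le8\rho_m^2\ln(em)$. The next two results reduce or remove this logarithm.

**Theorem 8.** *The variance satisfies*
$$\sqrt{\operatorname{Var}(m\mathsf D)}\le\sqrt{m\tau}+\Big(\sum_{k=1}^m\min\{76\rho_k^2,\ 4c\,\mathbb E\mathsf D\}\Big)^{1/2}.$$
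*For a binary class of VC dimension $1\le d\le m$, this gives $\operatorname{Var}(m\mathsf D)\le C\big(m\tau+d\ln\ln(16m/d)\big)$.*

**Theorem 9.** *Let $s_1,\dots,s_m$ be independent with arbitrary laws, and let $\tau=\sup_f\frac1m\sum_i\operatorname{Var}f(s_i)$. For either sign, with probability at least $1-e^{-t}$,*
$$\pm(\mathsf D-\mathbb E\mathsf D)\le\big(\sqrt\tau+68\rho_m^{\rm seq}\big)\sqrt{\frac{2t}m}+\frac{46\,ct}m .$$

### 6.2 Direct bounds for the $n$-MCERA

Pellegrina (2020) bounds the RC directly from the MCERA when $n=1$, and suggests looking for an extension to $n>1$. Consider the class
$$\mathcal G_n=\Big\{(x,\eta)\mapsto\frac1n\sum_{j=1}^n\eta_jf_j(x)\ :\ f_1,\dots,f_n\in\mathcal F\Big\}$$
on $\mathcal X\times\{-1,1\}^n$, with $\eta$ uniform and independent of $x$. Its members are centred and take values in $[-z,z]$. Their largest variance is $\sigma_{\mathcal F}^2/n$, and the positive SD of $\mathcal G_n$ is $\hat{\mathsf R}^n_m$.

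The class $\mathcal G_n$ has the same $\rho_k$ and $\rho_k^{\rm seq}$ as $\mathcal F$. This is because the supremum splits over $j$, and multiplying fair signs by predictable signs gives fair signs with the same filtration. Theorems 7 and 9 therefore give the following.

**Corollary 10.** *For all $n$ and either sign, with probability at least $1-e^{-t}$,*
$$\pm\big(\hat{\mathsf R}^n_m-\mathsf R(\mu)\big)\le\sqrt{\frac{2\sigma_{\mathcal F}^2t}{nm}}+\min\Big\{9\bar\rho_m\sqrt{\frac{2t}m}+\frac{2zt}{3m},\ \ 68\rho_m^{\rm seq}\sqrt{\frac{2t}m}+\frac{92zt}m\Big\}.$$

The same class shows that a term of order $\rho_m/\sqrt m$ is necessary in Section 6.1. For every non-degenerate $\mathcal F$, Theorem 5 with $t=1$ gives a law under which the SD of $\mathcal G_n$ has standard deviation at least $\rho_m/(80\sqrt m)$. Yet the largest variance in $\mathcal G_n$ is at most $z^2/n$, which is arbitrarily small.

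### 6.3 Sums of vectors and matrices

**Corollary 11.** *Let $X_1,\dots,X_m$ be independent and centred, with $\|X_i\|\le L$. Each of the following holds with probability at least $1-2e^{-t}$.*

1. *In a separable real Hilbert space, let $Z=\|\sum_iX_i\|$ and $V=\sup_{\|u\|=1}\sum_i\mathbb E\langle u,X_i\rangle^2$. Then*
$$|Z-\mathbb EZ|\le\sqrt{2Vt}+97L\sqrt t+92Lt .$$
2. *For symmetric $p\times p$ matrices with the operator norm, let $Z=\lambda_{\max}(\sum_iX_i)$ and $V=\sup_{\|u\|=1}\sum_i\mathbb E\langle u,X_iu\rangle^2$. Then*
$$|Z-\mathbb EZ|\le\sqrt{2Vt}+136L\sqrt{t\ln p}+92Lt .$$

*Proof.* Apply Theorem 9 with $c=2L$ and a countable dense set of unit vectors. In the first case, orthogonality of martingale increments gives $\rho_m^{\rm seq}\le L/\sqrt m$. In the second, iterating the Golden–Thompson inequality as in Ahlswede and Winter (2002) gives $\mathbb E\operatorname{tr}\exp(\theta\sum_i\sigma_ix_i)\le pe^{m\theta^2L^2/2}$ for predictable $x_i$. Hence $\rho_m^{\rm seq}\le L\sqrt{2\ln(p)/m}$. ∎

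The usual vector Bernstein inequalities (for example Minsker, 2017) involve $\sum_i\mathbb E\|X_i\|^2$, which may exceed $V$ by a factor equal to the dimension. Inequality (3) uses $V$, but adds a term of order $\sqrt{Lt\,\mathbb EZ}$. In Corollary 11 the terms added to $\sqrt{2Vt}$ do not grow with $m$.

## 7 Comparison of the bounds

The table lists the orders of the deviation bounds at fixed confidence, with $\mathsf R$ and $\mathbb E\mathsf D$ at their worst-case values.

| Quantity and class | From (2) or (3) | This work |
|---|---|---|
| ERA, VC dimension $d$ | $d^{1/4}m^{-3/4}$ | $d^{1/2}m^{-1}$ |
| ERA, $\rho_k\asymp k^{-\alpha}$ | $m^{-1/2-\alpha/2}$ | $m^{-1/2-\alpha}$ |
| SD, $\rho_k\asymp k^{-\alpha}$, $\alpha<1/2$ | $\sqrt{\tau/m}+m^{-1/2-\alpha/2}$ | $\sqrt{\tau/m}+m^{-1/2-\alpha}$ |
| SD, Hilbert unit ball | $\sqrt{\tau/m}+m^{-3/4}$ | $\sqrt{\tau/m}+m^{-1}$ |

For a numerical example, take $m=|\mathcal F|=10^6$, $c=1$, confidence $0.95$, and an observed ERA of $2\cdot10^{-3}$. Bound (2) adds about $1.1\cdot10^{-4}$ to the ERA. Bound (5), with part 2 of Theorem 3, adds about $1.1\cdot10^{-5}$.

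For the SDs, the gain matters when $\tau$ is small compared with $c\,\mathbb E\mathsf D$. This happens for $\mathcal G_n$ with large $n$, and for isotropic vectors in high dimension. Theorems 7 and 9 use worst-case complexities and larger constants, so they do not improve on (3) for every distribution.

## 8 Conclusions

For every non-degenerate class, the RC can be estimated at rate $\rho_m/\sqrt m$ and no faster, and the ERA is an optimal estimator. For the SDs, a term of this order is necessary in addition to $\sqrt{\tau/m}$. We have shown that it is sufficient whenever $\bar\rho_m$ or $\rho_m^{\rm seq}$ is comparable to $\rho_m$.

We do not know whether it is sufficient for all classes. For VC classes, the gap in the variance is the factor $\ln\ln(16m/d)$ of Theorem 8. It would also be useful to have efficient upper bounds to $\hat\kappa(\mathcal S)$ for structured classes, since any such bound can be inserted in (5).

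## Appendix A. Missing proofs

When a proof of an upper bound uses a maximizer, we assume that $\mathcal F$ is finite and take the first maximizer in a fixed order. The countable case follows by bounded convergence along increasing finite subclasses, since the parameters in the bounds are monotone in the class. We treat only $\mathsf D^+$; for $\mathsf D^-$, replace $\mathcal F$ by $-\mathcal F$.

### A.1 Proof of Theorem 3

The map $w\mapsto\|w\|_{\mathcal S}$ is convex, positively homogeneous, and invariant under sign changes of coordinates. It is therefore a seminorm, nondecreasing in each $|w_i|$. It does not depend on $s_i$ when $w_i=0$, and $\|\mathbf 1\|_{\mathcal S}=m\hat{\mathsf R}(\mathcal S)$. In particular, $k\rho_k$ is nondecreasing in $k$. Put
$$\mathcal B(\mathcal S)=\{\beta\in\mathbb R^m:\langle\beta,w\rangle\le\|w\|_{\mathcal S}\text{ for all }w\}.$$
By duality, $\hat\kappa(\mathcal S)=\max_{\beta\in\mathcal B(\mathcal S)}\|\beta\|_2$.

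*Part 1.* Test $\beta\in\mathcal B(\mathcal S)$ against $\pm e_i$ and against its own sign vector. This gives $|\beta_i|\le\omega(s_i)\le c/2$ and $\sum_i|\beta_i|\le m\hat{\mathsf R}(\mathcal S)$. Multiply the two bounds.

*Part 2.* Subtracting $(a+b)/2$ from every function leaves $\|w\|_{\mathcal S}$ unchanged. Massart's lemma then gives $\|w\|_{\mathcal S}\le\frac c2\|w\|_2\sqrt{2\ln N}$.

*Part 3.* Let $\|w\|_2^2=m$ and $n_i=\lceil w_i^2\rceil$, so that $\sum_in_i\le2m$. Let $Y_i$ be independent sums of $n_i$ fair signs. Since $|w_i|\le\sqrt2\,\mathbb E|Y_i|$, monotonicity and Jensen's inequality give
$$\|w\|_{\mathcal S}\le\sqrt2\,\mathbb E\big\|(|Y_i|)_i\big\|_{\mathcal S}=\sqrt2\,\mathbb E\sup_f\sum_iY_if(s_i)\le2\sqrt2\,m\rho_m .$$
In the last step we split a Rademacher sum with at most $2m$ terms into two sums with at most $m$ terms. Dividing by $\sqrt m$ bounds $\hat\kappa$. Taking for $w$ the indicator of $k$ coordinates gives $k\rho_k\le\sqrt{8mk}\,\rho_m$.

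*Self-bounding property.* Let $\mathcal S^{(i)}$ be the sample without $s_i$, and let $\beta\in\mathcal B(\mathcal S)$ have norm $\hat\kappa(\mathcal S)$. Deleting the $i$-th coordinate of $\beta$ gives an element of $\mathcal B(\mathcal S^{(i)})$. Thus
$$0\le\hat\kappa(\mathcal S)^2-\hat\kappa(\mathcal S^{(i)})^2\le\beta_i^2\le c^2/4,$$
and these differences sum to at most $\hat\kappa(\mathcal S)^2$. ∎

### A.2 Proof of Theorem 4

Let $f_\sigma$ maximize $\sum_i\sigma_if(s_i)$, and put $\beta_i=\mathbb E_\sigma[\sigma_if_\sigma(s_i)]$. Then $\beta\in\mathcal B(\mathcal S)$ and $\sum_i\beta_i=m\hat{\mathsf R}(\mathcal S)$. For another sample $\mathcal S'$, let $A=\{i:s_i=s_i'\}$. We have
$$m\hat{\mathsf R}(\mathcal S')\ge\|\mathbf 1_A\|_{\mathcal S'}=\|\mathbf 1_A\|_{\mathcal S}\ge\sum_{i\in A}\beta_i\ge m\hat{\mathsf R}(\mathcal S)-\sum_{i\notin A}|\beta_i| .$$
So Theorem 1 applies to $m\hat{\mathsf R}$ with $c_i=|\beta_i|$, and $\sum_ic_i^2\le\hat\kappa(\mathcal S)^2\le8m\rho_m^2$. Chernoff's bound gives (4). Letting $\lambda\to0$ also gives
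$$\operatorname{Var}\hat{\mathsf R}(\mathcal S)\le8\rho_m^2/m.\tag{6}$$

By (4), $m(\mathsf R-\hat{\mathsf R})\le\sqrt{2t\,\mathbb E\hat\kappa^2}$ with probability at least $1-e^{-t}$. The conclusion of Theorem 2 implies $\sqrt{\mathbb EZ}\le\sqrt Z+\sqrt{2t}$. For $Z=4\hat\kappa^2/c^2$ this reads $\sqrt{\mathbb E\hat\kappa^2}\le\hat\kappa+c\sqrt{t/2}$. A union bound gives (5). ∎

### A.3 Proof of Theorem 5

Assume $\rho_m>0$. We first find two laws whose complexities differ by at least $\rho_m/4$.

For $\nu_0=\delta_x$ we have $\mathsf R(\nu_0)=\omega(x)\mathbb E|U_m|/m\le\omega(x)/\sqrt m$. Next, fix a sample $\mathcal S^*$ of size $m$, and let $\nu_1$ be the law of its entry at a uniformly random index. Let $I$ be the set of indices that occur in $m$ draws. Monotonicity and Jensen's inequality give
$$m\mathsf R(\nu_1)\ge\mathbb E\|\mathbf 1_I\|_{\mathcal S^*}\ge\|\mathbb E\mathbf 1_I\|_{\mathcal S^*}\ge(1-1/e)\,m\hat{\mathsf R}(\mathcal S^*).$$
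Since $1-1/e-1/3>1/4$, non-degeneracy allows us to choose $x$ and $\mathcal S^*$ with $\mathsf R(\nu_1)-\mathsf R(\nu_0)\ge\rho_m/4$.

Join these laws by $\mu_\theta=\cos^2\theta\,\nu_0+\sin^2\theta\,\nu_1$, for $0\le\theta\le\pi/2$. Divide the interval into $K=\lceil2\sqrt{m/t}\rceil$ equal parts, so that $2\le K\le3\sqrt{m/t}$. Some consecutive grid points $\theta,\theta'$ satisfy
$$|\mathsf R(\mu_\theta)-\mathsf R(\mu_{\theta'})|\ge\frac{\rho_m}{4K}\ge\frac{\rho_m}{12}\sqrt{\frac tm}.\tag{7}$$

We finish with Le Cam's two-point method. Put $u=\pi/(2K)\le\pi/4$. By Cauchy–Schwarz, $\sum_y\sqrt{\mu_\theta(y)\mu_{\theta'}(y)}\ge\cos u$. Let $P,P'$ be the two laws of the sample. A second application of Cauchy–Schwarz, together with $\tan u\le2/K$, gives
$$\sum\min(P,P')\ge\tfrac12\Big(\sum\sqrt{PP'}\Big)^2\ge\tfrac12\cos^{2m}u\ge\tfrac12e^{-m\tan^2u}\ge\tfrac12e^{-t}.$$
Any output of the estimator misses one of the two values in (7) by at least half their distance. The two probabilities of such a miss therefore sum to at least $e^{-t}/2$. ∎

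### A.4 Proof of Theorem 6

The mean squared error equals $\operatorname{Var}\hat{\mathsf R}(\mathcal S)+\frac1n\mathbb E\operatorname{Var}_\sigma(\hat{\mathsf R}^1_m)$. Changing one sign changes $\hat{\mathsf R}^1_m$ by at most $2z/m$, so the Efron–Stein inequality gives $\operatorname{Var}_\sigma(\hat{\mathsf R}^1_m)\le z^2/m$. With (6), this proves the upper bound.

The first lower bound is Theorem 5 with $t=1$, since $24^2\cdot4e<6400$. For the second, take $\mu=\delta_x$. Then $m\hat{\mathsf R}^1_m$ equals $\omega(x)|U_m|$ plus a multiple of $U_m$, and these two terms are uncorrelated. With $j=\lceil m/2\rceil\le2m/3$,
$$(\mathbb E|U_m|)^2=\Big(2j\binom{2j}j4^{-j}\Big)^2\le\frac{4j}\pi\le\frac{6m}7 .$$
So $\operatorname{Var}|U_m|\ge m/7$. Finally, $\sup_x\omega(x)\ge z/2$ because $0\in\mathcal F$. ∎

### A.5 Changing one sample point

The following notation is shared by the remaining proofs. Let $s_i\sim\mu_i$ be independent, and put
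$$\bar f_i=f-\mu_i(f),\qquad Z=m\mathsf D^+=\max_f\sum_i\bar f_i(s_i).$$
Let $f^*$ be the maximizer.

Fix $k$ and $s_{<k}=(s_1,\dots,s_{k-1})$. Write $\mu=\mu_k$ and $\bar f=\bar f_k$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $Z^x$ and $f^x$ be the values of $Z$ and $f^*$ when $s_k=x$. They still depend on $s_{>k}$, and so do
$$\Delta(x)=Z^x-\int Z^{x'}\mu(dx'),\qquad Y(x)=\int\bar f^{x'}(x)\,\mu(dx'),\qquad B=\int\bar f^{x'}(x')\,\mu(dx').$$
Let $\mathbb E'$ denote expectation under an arbitrary law $P'$ of $s_{>k}$, and put
$$\psi(x)=\mathbb E'\Delta(x),\qquad y(x)=\mathbb E'Y(x),\qquad r(x)=\mathbb E'\bar f^x(x)-y(x).$$

**Lemma 12.** *We have $|\Delta|\le c$, $B\ge0$, $\mu(\psi)=\mu(y)=0$ and $\mu(r)=\mathbb E'B$. Moreover,*
$$Y(x)-B\le\Delta(x)\le\bar f^x(x).\tag{8}$$
*Consequently, $-\mu(r)\le\psi-y\le r$ and $\|\psi-y\|^2\le\|r\|^2+\mu(r)^2$.*

*Proof.* Optimality of $f^x$ and $f^{x'}$ gives
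$$\bar f^{x'}(x)-\bar f^{x'}(x')\le Z^x-Z^{x'}\le\bar f^x(x)-\bar f^x(x').$$
Integrating in $x'$ proves (8) and $|\Delta|\le c$. Both $\Delta$ and $Y$ have $\mu$-mean zero, which gives the three identities. Integrating the right inequality of (8) in $x$ gives $B\ge0$. The last claims follow by applying $\mathbb E'$ to (8). ∎

### A.6 Proof of Theorem 7

Here all $\mu_i$ equal $\mu$, and we take for $P'$ the true law of $s_{>k}$. Adding the index $k$ to the functions above, the Doob decomposition is $Z-\mathbb EZ=\sum_k\psi_k(s_k)$.

Fix $k$, condition on $s_{<k}$, and put $\ell=m-k+1$. Then $r$ is a fixed bounded function. The function $y$ is a convex combination of the $\bar f$, so $\|y\|\le\sqrt\tau$.

The maximizer $f^*$ is a symmetric function of the sample. Hence, for every $i\ge k$,
$$\mathbb E\big[r(s_i)\bar f^*(s_i)\big]=\mu\big(r(r+y)\big),\qquad \mathbb E\big[\mu(r\bar f^*)\big]=\mu(ry).$$
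Subtracting, summing over $i$, and symmetrizing, we get
$$\ell\|r\|^2\le\mathbb E\max_f\sum_{i\ge k}\big(r(s_i)\bar f(s_i)-\mu(r\bar f)\big)\le2\,\mathbb E\max_f\sum_{i\ge k}\sigma_ir(s_i)\big(f(s_i)-\mu(f)\big).$$

We bound the two parts of the last expectation separately. By Theorem 3 at size $\ell$ and Jensen's inequality, the terms $f(s_i)$ contribute at most $\sqrt{8\ell}\,\rho_\ell\cdot\sqrt\ell\,\|r\|$. The means $\mu(f)$ lie in an interval of length at most $2\rho_1$, so they contribute at most $\rho_1\sqrt\ell\,\|r\|$. Repeating one point $\ell$ times shows that $\rho_1\le\sqrt{2\ell}\,\rho_\ell$. Altogether,
$$\|r\|\le6\sqrt2\,\rho_\ell .$$

Symmetry and symmetrization also give $\ell\mu(r)=\mathbb E\sum_{i\ge k}\bar f^*(s_i)\le2\ell\rho_\ell$. By Lemma 12, for every value of $s_{<k}$,
$$\|\psi_k-y_k\|^2\le76\rho_\ell^2,\qquad \|\psi_k\|\le\sqrt\tau+9\rho_\ell .\tag{9}$$

Since $|\psi_k|\le c$, Bennett's bound gives, for $\lambda>0$,
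$$\mathbb E\big[e^{\pm\lambda\psi_k(s_k)}\mid s_{<k}\big]\le\exp\Big((\sqrt\tau+9\rho_\ell)^2\,\frac{e^{\lambda c}-1-\lambda c}{c^2}\Big).$$
The right side is deterministic, and $\sum_\ell(\sqrt\tau+9\rho_\ell)^2\le mv$. Iterating over $k$ and optimizing in $\lambda$ proves the first claim. The second is its standard Bernstein form. ∎

### A.7 Proof of Theorem 8

Write $Z-\mathbb EZ=\sum_ky_k(s_k)+\sum_kq_k(s_k)$, where $q_k=\psi_k-y_k$. Both sums are martingales, and the first has variance at most $m\tau$.

We have $|q_k|\le2c$, $\mu(q_k)=0$ and $q_k\ge-\mu(r_k)$. Hence $\|q_k\|^2\le2c\,\mu(|q_k|)\le4c\,\mu(r_k)$. By symmetry, $\mathbb E\mu(r_k)=\mathbb E\bar f^*(s_k)=\mathbb E\mathsf D^+$. Together with (9) and the triangle inequality in $L^2$, this proves the first claim.

For a VC class, $\rho_k^2\le Cd/k$. Comparing the sum with an integral gives
$$\operatorname{Var}Z\le2m\tau+Cd\ln(e+\mathbb EZ/d).\tag{10}$$
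It remains to bound $\mathbb EZ$, which is a standard computation. Let $\mathcal S'$ be an independent copy of $\mathcal S$, and put $g_{f,i}=f(s_i)-f(s_i')\in\{0,\pm1\}$. By Sauer's lemma there are at most $N=(2em/d)^d$ vectors $g_f$. Put $\Sigma=\mathbb E\max_f\sum_ig_{f,i}^2$. Symmetrization and Massart's lemma, applied to $g_f$ and to $g_f^2$, give
$$\mathbb EZ\le\sqrt{2\Sigma\ln N},\qquad \Sigma\le2m\tau+2\sqrt{2\Sigma\ln N}.$$
So $\Sigma\le4m\tau+8\ln N$ and $\mathbb EZ\le2m\tau+5\ln N$. The logarithm in (10) is therefore at most $2m\tau/d+\ln(e+5\ln(2em/d))$, and the second claim follows. ∎

### A.8 Proof of Theorem 9

Put $M=3\sqrt{2m}\,\rho_m^{\rm seq}$. We need a sequential version of part 3 of Theorem 3.

**Lemma 13.** *If $x_i\in\mathcal X$ and $w_i\in\mathbb R$ are functions of $\sigma_{<i}$, then*
$$\mathbb E\max_f\sum_{i=1}^m\sigma_iw_if(x_i)\le M\Big(\mathbb E\sum_iw_i^2\Big)^{1/2}.$$

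*Proof.* Normalize so that $\mathbb E\sum_iw_i^2=m$. We generate $\sigma$ from a stream of fair signs and independent auxiliary randomness. In round $i$, put $n_i=\lceil w_i^2\rceil$ and $p_i=|w_i|/(\sqrt2\,\mathbb E|U_{n_i}|)\le1$, with $p_i=0$ if $w_i=0$.

- With probability $p_i$, read $n_i$ signs from the stream, attach the point $x_i$ to each, and call their sum $H_i$. Set $\sigma_i=\operatorname{sgn}(w_i)\operatorname{sgn}(H_i)$. If $H_i=0$, use the first sign read in place of $\operatorname{sgn}(H_i)$.
- Otherwise, set $H_i=0$ and take for $\sigma_i$ an auxiliary fair sign.

Given the earlier rounds, $\sigma_i$ is fair and independent of $|H_i|$. Thus $\sigma$ is uniform and $\mathbb E[H_i\mid\sigma]=\sigma_iw_i/\sqrt2$. By Jensen's inequality, the left side of the lemma is at most $\sqrt2\,\mathbb E\max_f\sum_iH_if(x_i)$.

The number $T$ of signs read is bounded, and $\mathbb ET\le2m$. Given the auxiliary randomness, $T$ is a stopping time of the stream and the attached points are predictable. Cut the stream into blocks of length $m$. Conditionally on its past, a block that is started contributes at most $m\rho_m^{\rm seq}$. This also covers a block that stops early, since completing it can only increase the expected maximum. The expected number of started blocks is $\mathbb E\lceil T/m\rceil\le3$. The total is at most $3\sqrt2\,m\rho_m^{\rm seq}=M\sqrt m$. ∎

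**Lemma 14.** *Let $Q$ be a law of $(s_1,\dots,s_m)$, and let $Q_k$ be its conditional law of $s_k$ given $s_{<k}$. Let $w_k$ be bounded functions on $\mathcal X$ determined by $s_{<k}$, and put $W=\mathbb E_Q\sum_kQ_k(w_k^2)$. Then*
$$\mathbb E_Q\max_f\sum_k\big(w_k(s_k)\bar f_k(s_k)-Q_k(w_k\bar f_k)\big)\le4M\sqrt W .$$

*Proof.* We use the sequential symmetrization of Rakhlin et al. (2015). Generate a binary tree of depth $m$ as follows. At a node of depth $k-1$, label the two outgoing edges by independent points $s_k^+,s_k^-$, drawn from $Q_k$ given the labels leading to that node. Let independent signs $\sigma$ choose a path.

The labels on the path have law $Q$. Given these labels, the unchosen label at step $k$ has law $Q_k$. By Jensen's inequality, the left side is at most
$$\mathbb E\max_f\sum_k\sigma_k\big(w_k(s_k^+)\bar f_k(s_k^+)-w_k(s_k^-)\bar f_k(s_k^-)\big).$$
Expand $\bar f_k=f-\mu_k(f)$ and split this into four maxima. By Jensen's inequality again, we may replace $\mu_k(f)$ by $f(x_k)$ with independent $x_k\sim\mu_k$. Lemma 13 applies to each maximum, given the tree and the $x_k$. By concavity of the square root, each has expectation at most $M\sqrt W$. ∎

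*Proof of Theorem 9.* Rescale so that $c=1$. Fix $0<|\lambda|\le1/14$, and put $\gamma=e^{2|\lambda|}-1\le1/6$. Let $P$ be the law of the sample, and define $Q$ by $dQ\propto e^{\lambda Z}dP$. We bound the relative entropy
$$\mathrm{KL}(Q\|P)=\sum_k\mathbb E_Q\,\mathrm{KL}(Q_k\|\mu_k).$$

*Step 1: comparison with a product law.* Fix $k$ and $s_{<k}$. In A.5, take for $P'$ the law of $s_{>k}$ whose density with respect to the original law is proportional to $\exp(\lambda\int Z^{x'}\mu(dx'))$.

Under $Q$, the conditional law of $(s_k,s_{>k})$ then has density proportional to $e^{\lambda\Delta}$ with respect to $\mu\otimes P'$. Since $|\Delta|\le1$, this density lies in $[(1+\gamma)^{-1},1+\gamma]$. The same holds for $dQ_k/d\mu$, and for the density $e^{\lambda\Delta(x)}/\mathbb E'e^{\lambda\Delta(x)}$ of $s_{>k}$ given $s_k=x$.

Define
$$\alpha^2=\mathbb E'\int\|\bar f^{x'}\|^2\mu(dx'),\qquad \xi(x)=\mathbb E'\int|\bar f^{x'}(x)|\,\mu(dx'),\qquad \zeta=r+2\mu(r)+\xi .$$
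Then $|y|\le\xi$, $\|\xi\|\le\alpha$ and $\|\zeta\|\le3\|r\|+\alpha$. The density bound gives
$$\mathbb E_Q\sum_k\alpha_k^2\le(1+\gamma)\,\mathbb E_Q\sum_k\mu_k\big((\bar f_k^*)^2\big)\le(1+\gamma)m\tau .\tag{11}$$
By (8), both $|\Delta(x)|$ and $|\bar f^x(x)|$ are at most $\big(\bar f^x(x)-Y(x)+B\big)+|Y(x)|+B$. Hence
$$\mathbb E'|\Delta(x)|\le\zeta(x),\qquad \mathbb E'|\bar f^x(x)|\le\zeta(x).\tag{12}$$

*Step 2: the entropy of one coordinate.* The density of $Q_k$ is proportional to $e^{\lambda\varphi}$, where
$$\varphi(x)=\frac1\lambda\ln\mathbb E'e^{\lambda\Delta(x)}=\int_0^1\frac{\mathbb E'[\Delta(x)e^{\theta\lambda\Delta(x)}]}{\mathbb E'e^{\theta\lambda\Delta(x)}}\,d\theta .$$
Thus $|\varphi|\le1$, and $|\varphi-\psi|\le\gamma\zeta$ by (12). Lemma 12 gives $\|\psi\|\le\alpha+\sqrt2\|r\|$. Since $\sqrt2+3\gamma\le2$,
$$\|\varphi\|\le(1+\gamma)\alpha+2\|r\|.\tag{13}$$
Let $\operatorname{Var}_\theta$ denote variance under the law with $\mu$-density proportional to $e^{\theta\lambda\varphi}$. For $0\le\theta\le1$ this density is at most $1+\gamma$, so
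$$\mathrm{KL}(Q_k\|\mu)=\lambda^2\int_0^1\theta\operatorname{Var}_\theta(\varphi)\,d\theta\le\frac{\lambda^2}2(1+\gamma)\|\varphi\|^2 .\tag{14}$$

*Step 3: the remainder as a weight.* The analogue of $r$ under $Q$ is
$$w_k(x)=\mathbb E_Q\big[\bar f_k^*(x)\mid s_{<k},\,s_k=x\big]-\mathbb E_Q\big[\bar f_k^*(x)\mid s_{<k}\big].$$
The density bounds and (12) give $|w_k-r|\le\gamma(\zeta+\xi)$. Hence $\|r\|\le\|w_k\|+\gamma(3\|r\|+2\alpha)$, and so $\|r\|\le2\|w_k\|+4\gamma\alpha$. Substituting in (13),
$$\|\varphi_k\|\le(1+9\gamma)\alpha_k+4\|w_k\| .\tag{15}$$
By the definition of $w_k$,
$$\mathbb E_Q\big[w_k(s_k)\bar f_k^*(s_k)-Q_k(w_k\bar f_k^*)\mid s_{<k}\big]=Q_k(w_k^2).$$
Summing over $k$ and applying Lemma 14 gives $W\le4M\sqrt W$. Therefore
$$\mathbb E_Q\sum_k\|w_k\|^2\le(1+\gamma)W\le16(1+\gamma)M^2 .\tag{16}$$

*Step 4: integration.* Put $V_0=(\sqrt{m\tau}+16M)^2$. Combining (11) and (14)–(16) by Minkowski's inequality,
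$$\mathrm{KL}(Q\|P)\le\frac{\lambda^2}2(1+\gamma)^2(1+9\gamma)^2V_0\le\frac{\lambda^2}2(1+92|\lambda|)V_0 .$$
The last step holds because $(1+\gamma)^2(1+9\gamma)^2$ is convex in $|\lambda|$, equals $1$ at $0$, and is below $7.56$ at $1/14$.

We conclude with Herbst's argument. For $G(\lambda)=\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}$ we have $(G(\lambda)/\lambda)'=\mathrm{KL}(Q\|P)/\lambda^2$. Integrating from $0$ in either direction gives
$$G(\lambda)\le\frac{V_0\lambda^2}2(1+46|\lambda|)\le\frac{V_0\lambda^2}{2(1-46|\lambda|)}\qquad\text{for }|\lambda|<1/46 .$$
The sub-gamma tail bound gives $\pm(Z-\mathbb EZ)\le\sqrt{2V_0t}+46t$ with probability at least $1-e^{-t}$. Since $16M\le68\sqrt m\,\rho_m^{\rm seq}$, dividing by $m$ proves the theorem. ∎
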